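# ORDERED MIXTURES AND DETERMINISTIC MARKOV POLICIES FOR ABSORBING CONTINUOUS-TIME MARKOV DECISION PROCESSES WITH ARBITRARILY MANY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider continuous-time Markov decision processes in Borel spaces with a fixed initial distribution, under which every stationary policy is absorbed with probability one. The actions are ordered by an arbitrary Borel embedding into $[0,1]$. We show that every occupation measure with a $\sigma$-finite state marginal is generated by a mixture of a totally ordered family of deterministic stationary policies. It is also generated by a single deterministic Markov policy whose action at each state is nondecreasing in time. In both cases the monotonicity holds off a null set and the representation is essentially unique. No continuity, compactness, or Lyapunov condition is needed. Under standard conditions of that kind, every feasible total cost problem, with finitely or infinitely many constraints, has optimal policies of both types. For $N$ constraints, $N+1$ pointwise ordered deterministic stationary policies suffice.

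*Keywords:* CTMDP; total cost; constrained optimality; occupation measure; mixed policy; deterministic Markov policy

2020 Mathematics Subject Classification: Primary 90C40; Secondary 60J76

## 1. Introduction

In a constrained continuous-time Markov decision process (CTMDP) with total cost criteria, one expected cost accumulated up to absorption is minimized while the others are kept below given levels. Deterministic stationary policies are in general not sufficient, and one wants to know how little must be added to them. Guo, Vykertas, and Zhang [10, Theorem 5] gave an answer for $N$ constraints. Under Lyapunov, compactness, and continuity conditions, some optimal policy has an occupation measure that is a convex combination of those of $N+1$ deterministic stationary policies.

Guo and Zhang [11] later obtained randomized stationary optimal policies for nonnegative costs without assuming absorption. The theory of mixtures has been developed mainly in discrete time. Feinberg and Rothblum [8] proved the $(N+1)$-mixture theorem for absorbing models under compactness and continuity conditions. Piunovskiy and Zhang [15] proved it for semicontinuous models with nonnegative costs in which an infinite occupation measure makes some cost infinite. Dufour and Prieto-Rumeau [4] showed, without continuity, that finite mixtures reproduce every performance vector of a uniformly absorbing model with bounded rewards. López-Caro, Jonsson, and Calvo-Fullana [14] obtained optimal mixtures of $N+1$ successively adjacent deterministic Markov policies in semicontinuous nonstationary models.

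All these theorems on finite mixtures concern finitely many criteria. Natural requirements, such as a prescribed law of the state at absorption or a bound on the mean time spent in each set, are infinite families of constraints. With infinitely many constraints, even countable mixtures may all be infeasible (Example 1). We therefore represent the occupation measure itself, and so preserve all total costs at once.

Suppose that every stationary policy is absorbed with probability one. Let $\pi$ be a history-dependent policy whose occupation measure has a $\sigma$-finite state marginal; a finite mean absorption time is enough. Our contributions are the following.

Firstly, the occupation measure of $\pi$ is that of an essentially unique mixture of a totally ordered family of deterministic stationary policies. Secondly, it is also that of an essentially unique deterministic Markov policy which, at each state, runs through the actions in increasing order as time passes. These two statements form Theorem 3(a). Thirdly, under compactness conditions weaker than the hypotheses of [10, Theorem 5], both classes contain an optimal policy for every feasible problem, whatever the number of constraints. For $N$ constraints we recover that theorem, with the added conclusion that the $N+1$ policies are pointwise ordered (Theorem 4). Without the absorption hypothesis, deterministic Markov policies, no longer ordered, still reproduce every such occupation measure for which the mean number of jumps is finite (Theorem 3(c)).

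The closest earlier results differ from ours as follows.

(i) Feinberg and Rothblum [8] gave sufficient conditions for splitting a stationary policy into deterministic ones. For finite models they gave an algorithm that produces a chain of such policies, which was adapted in [14] to finitely many randomizations. Theorem 1 is a counterpart of that decomposition for arbitrary randomization in Borel spaces. There the chain cannot in general be indexed by a real parameter.

(ii) Replacing randomization by switching in time is an idea of Feinberg [5]. His switching policies use the time elapsed since the last jump, so they are not Markov. The Markov policies of Feinberg, Mandava, and Shiryaev [6] are randomized. Our policy is both Markov and deterministic.

(iii) The purification theorem of Feinberg and Piunovskiy [7] concerns atomless models and finitely many criteria. We need neither restriction, but we do use the whole time axis: the finite-horizon analogue of Theorem 2 is false (Example 3).

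The proofs place the actions used at each state in a stack, which is consumed from the bottom as probability mass passes through that state. Stacks and least fixed points of this kind come from Diaconis and Fulton [3] and the theory of abelian networks [1]. For the two actions "continue" and "stop", our ordered Markov policies are analogous to the barriers of Root [16] and the filling scheme of Rost [17] in the Skorokhod embedding problem; see also [2] and [9].

Section 2 describes the model, and Section 3 treats the balance equation. The representation theorems are proved in Section 4 and applied to constrained problems in Section 5. Section 6 contains examples, and Section 7 concludes.

## 2. Description of the mathematical model

**Notation.** Measurability means Borel measurability. Inequalities between measures are setwise, and $\delta_x$ is the Dirac measure at $x$. We equip $Z:=[0,1]^{\mathbb N}$ with the lexicographic order and with the product $\ell$ of Lebesgue measures.

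### 2.1. The controlled process

The model consists of the following elements.

- Nonempty Borel spaces $S$ of states and $A$ of actions.
- Admissible action sets $A(x)$, whose graph is measurable and contains the graph of a measurable map $\varphi^0$.
- Transition rates $q(\mathrm dy\mid x,a)$, given by a signed kernel. The measure $\tilde q(\Gamma\mid x,a):=q(\Gamma\setminus\{x\}\mid x,a)$ is nonnegative, and $q_x(a):=\tilde q(S\mid x,a)=-q(\{x\}\mid x,a)$. We assume that $\bar q_x:=\sup_{a\in A(x)}q_x(a)<\infty$ for each $x$.
- A measurable absorbing set $\Delta\subseteq S$, on which all rates vanish.
- A fixed initial distribution, whose restriction to $X:=S\setminus\Delta$ is denoted by $\gamma$.

We put $K:=\{(x,a):x\in X,\ a\in A(x)\}$.

The process $\xi_t$ has jump times $0=T_0<T_1<\cdots$ and successive states $X_0,X_1,\dots$. If it explodes, it is sent to a cemetery outside $S$. A policy is a predictable kernel $\pi(\mathrm da\mid\omega,t)$ concentrated on $A(\xi_{t-})$. It determines a unique law $\mathrm P^\pi$ with the given initial distribution, under which the jump measure has the compensator $\int_A\tilde q(\mathrm dy\mid\xi_{t-},a)\pi(\mathrm da\mid\omega,t)\,\mathrm dt$; see [12] and [13, Chapter 4].

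A policy is *stationary* if it has the form $\sigma(\mathrm da\mid\xi_{t-})$, and *deterministic stationary* if it uses an action $\varphi(\xi_{t-})$. It is *deterministic Markov* if it uses an action $\psi(\xi_{t-},t)$, where $t$ is the time since the start. Policies need only be specified on $X$.

For $t\in[0,\infty]$, define the measure $\eta^\pi_t$ on $K$ by
$$\eta^\pi_t(\Gamma\times\Gamma_A):=\mathrm E^\pi\int_0^t\mathbf 1_\Gamma(\xi_r)\,\pi(\Gamma_A\mid\omega,r)\,\mathrm dr,\qquad \Gamma\subseteq X .$$
The *occupation measure* of $\pi$ is $\eta^\pi:=\eta^\pi_\infty$. We call $\pi$ *transient* if the marginal of $\eta^\pi$ on $X$ is $\sigma$-finite.

**Condition 1.** *For each stationary policy $\sigma$, $\mathrm P^\sigma(\xi_t\in\Delta\text{ for some }t)=1$.*

This condition is assumed only where it is explicitly mentioned.

### 2.2. Ordered policies

We fix any measurable injection of $A$ into $[0,1]$, and thereby regard $A$ as a measurable subset of $[0,1]$. We set $q_x(a):=0$ and $\tilde q(\cdot\mid x,a):=0$ for $a\notin A(x)$.

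Let $Y$ be $Z$ or $[0,\infty)$, and let $\zeta$ be a measure on $X\times Y$. A map $\chi:X\times Y\to A$ is *$\zeta$-essentially nondecreasing* if $\zeta$ is concentrated on a measurable set $G$ such that
$$(x,y),(x,y')\in G,\quad y\le y'\quad\Longrightarrow\quad\chi(x,y)\le\chi(x,y').$$

**Definition 1.** (a) An *ordered mixture* is a measurable map $\varphi:X\times Z\to A$ such that each $\varphi_z:=\varphi(\cdot,z)$ is a deterministic stationary policy, and $\varphi$ is essentially nondecreasing for the measure $\eta^{\varphi_z}(\mathrm dx\times A)\ell(\mathrm dz)$. Its occupation measure is $\int_Z\eta^{\varphi_z}\ell(\mathrm dz)$.

(b) A deterministic Markov policy $\psi$ is *ordered* if it is essentially nondecreasing for the measure $\zeta^\psi(\mathrm dx,\mathrm dt):=\mathrm P^\psi(\xi_t\in\mathrm dx)\,\mathrm dt$ on $X\times[0,\infty)$.

An ordered mixture is implemented by drawing $z$ once and using $\varphi_z$ throughout. An ordered Markov policy requires no draw.

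## 3. Occupation measures and flows

For a measure $\theta$ on $K$, let $\theta_X$ be its marginal on $X$. For measurable $\Gamma\subseteq X$, put
$$\theta^{\rm out}(\Gamma):=\int_{\Gamma\times A}q_x(a)\,\mathrm d\theta,\qquad \theta^{\rm in}(\Gamma):=\int_K\tilde q(\Gamma\mid x,a)\,\mathrm d\theta,\qquad e(\theta):=\int_K\tilde q(\Delta\mid x,a)\,\mathrm d\theta .$$
If $\theta_X$ is $\sigma$-finite, then $\theta(\mathrm dx,\mathrm da)=\theta_X(\mathrm dx)\sigma(\mathrm da\mid x)$ for a stationary policy $\sigma$, which we call a *kernel of* $\theta$. In that case $\theta^{\rm out}$ is $\sigma$-finite, since $\bar q_x<\infty$.

**Definition 2.** A measure $\eta$ on $K$ with $\sigma$-finite marginal is a *flow from* $\nu$ if $\eta^{\rm out}=\nu+\eta^{\rm in}$. When no source is named, the source is $\gamma$. A flow $\eta$ is *reduced* if $\theta\le\eta$ and $\theta^{\rm out}\le\theta^{\rm in}$ imply that $\theta=0$.

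If $\theta$ is dominated by a flow, then $\theta^{\rm out}$ and $\theta^{\rm in}$ are $\sigma$-finite, which justifies the subtractions below. We use two immediate consequences of the definition: a reduced flow does not charge $\{q_x(a)=0\}$, and it dominates no other flow from the same source.

**Lemma 1.** *Let $\pi$ be a policy.*

(a) *For $t<\infty$, we have on $X$*
$$\gamma+(\eta_t^\pi)^{\rm in}=(\eta_t^\pi)^{\rm out}+\mathrm P^\pi(\xi_t\in\cdot).\tag{1}$$
*If $\pi$ is transient, then $\eta^\pi$ is a flow. Moreover, $e(\eta^\pi)$ is the probability of starting in $X$ and being absorbed.*

(b) *If $C\subseteq X$ is measurable, $\gamma(C)=0$, and $\int_{(X\setminus C)\times A}\tilde q(C\mid x,a)\,\mathrm d\eta^\pi=0$, then $\eta^\pi_X(C)=0$.*

(c) *If $\theta_X$ is $\sigma$-finite, $\theta^{\rm out}\ge\gamma+\theta^{\rm in}$, and $\sigma$ is a kernel of $\theta$, then $\eta^\sigma\le\theta$.*

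*Proof.* (a) For measurable $\Gamma\subseteq X$, every sojourn in $\Gamma$ that has begun by time $t$ has either ended or is in progress. That is,
$$\sum_{n\ge0}\mathbf 1\{T_n\le t,\,X_n\in\Gamma\}=\sum_{n\ge0}\mathbf 1\{T_{n+1}\le t,\,X_n\in\Gamma\}+\mathbf 1\{\xi_t\in\Gamma\}.$$
Taking expectations and using the compensator gives (1). Over the whole time axis the same count applies, with the last term replaced by the indicator of an infinite sojourn in $\Gamma$. That event is null when $\eta^\pi_X(\Gamma)<\infty$, so $\eta^\pi$ is a flow when $\pi$ is transient. Finally, $e(\eta^\pi)$ is the mean number of jumps from $X$ to $\Delta$, and there is at most one such jump.

(b) Almost surely the process neither starts in $C$ nor jumps into it from outside.

(c) Let $q^\sigma(x):=\int q_x(a)\sigma(\mathrm da\mid x)$. On $X$, let $Q(\mathrm dy\mid x):=\int\tilde q(\mathrm dy\mid x,a)\sigma(\mathrm da\mid x)/q^\sigma(x)$, with $Q(\cdot\mid x):=0$ if $q^\sigma(x)=0$. Then $\theta^{\rm in}=\theta^{\rm out}Q$, and iteration gives
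$$q^\sigma\theta_X=\theta^{\rm out}\ge\alpha:=\sum_{n\ge0}\gamma Q^n.$$
Here $\gamma Q^n$ is the law of $X_n$ on $X$ under $\sigma$. Thus $\alpha$ is concentrated on $\{q^\sigma>0\}$, and $\eta^\sigma_X=\alpha/q^\sigma\le\theta_X$. Both $\eta^\sigma$ and $\theta$ have the kernel $\sigma$. ∎

**Lemma 2.** (a) *Every flow dominates a reduced flow.*

(b) *Under Condition 1, every finite convex combination of occupation measures of transient policies is a reduced flow.*

*Proof.* (a) Given a flow $\eta_1$, choose a measurable $k>0$ on $X$ with $\int k\,\mathrm d\eta_1<\infty$. Choose flows $\eta_1\ge\eta_2\ge\cdots$ such that
$$\int k\,\mathrm d\eta_{i+1}\le\frac1i+\inf\Big\{\int k\,\mathrm d\eta':\eta'\le\eta_i,\ \eta'\text{ a flow}\Big\}.$$
Their limit $\eta_*$ is a flow by dominated convergence, and by construction it dominates no other flow. If $\theta\le\eta_*$ and $\theta^{\rm out}\le\theta^{\rm in}$, then parts (c) and (a) of Lemma 1 give a flow below $\eta_*-\theta$. Hence $\theta=0$.

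(b) Let $\eta$ be such a combination, with kernel $\sigma$. It is a flow, $e(\eta)\le\gamma(X)$, and Lemma 1(b) holds with $\eta$ in place of $\eta^\pi$.

Let $\theta\le\eta$ and $\theta^{\rm out}\le\theta^{\rm in}$. By Lemma 1(c), $\eta^{\sigma'}\le\eta-\theta$ for a stationary policy $\sigma'$. Put $\rho:=\eta-\eta^{\sigma'}\ge\theta$. Then $\rho^{\rm out}=\rho^{\rm in}$. Condition 1 gives $e(\eta^{\sigma'})=\gamma(X)$, so $e(\rho)=0$.

Suppose that $\rho\ne0$, and let $\tau$ be a kernel of $\rho$. Put $B_0:=X$ and
$$B_{i+1}:=\Big\{x\in B_i:\int\tilde q(S\setminus B_i\mid x,a)\tau(\mathrm da\mid x)=0\Big\}.$$
If $\rho_X(X\setminus B_i)=0$, then $\rho^{\rm in}(X\setminus B_i)=\rho^{\rm out}(X\setminus B_i)=0$. Together with $e(\rho)=0$, this gives $\rho_X(X\setminus B_{i+1})=0$. Thus $B:=\bigcap_iB_i$ carries $\rho_X$, so $\eta_X(B)>0$. Moreover, $\tau$ permits no jump out of $B$.

Consider the stationary policy equal to $\tau$ on $B$ and to $\sigma$ elsewhere. Let $C\supseteq B$ be the measurable set of states from which it reaches $B$ with positive probability. Absorption is impossible after $B$ is reached, so Condition 1 gives $\gamma(C)=0$. By the definition of $C$, we have $\int\tilde q(C\mid x,a)\sigma(\mathrm da\mid x)=0$ for $x\in X\setminus C$. Lemma 1(b) now gives $\eta_X(C)=0$, a contradiction. Hence $\rho=0$ and $\theta=0$. ∎

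## 4. Representation of occupation measures by ordered policies

### 4.1. Stacks

Fix a flow $\eta(\mathrm dx,\mathrm da)=m(\mathrm dx)\sigma(\mathrm da\mid x)$. A *stack* is a measurable map $f:X\times[0,1]\to[0,1]$ such that $f(x,\cdot)$ sends Lebesgue measure to $\sigma(\cdot\mid x)$ for each $x$. The *quantile stack* is
$$f(x,v):=\inf\{a\in[0,1]:\sigma([0,a]\mid x)\ge v\},\quad v>0,\qquad f(x,0):=f(x,0+).$$
It is nondecreasing in $v$.

Given a stack and a measurable $u:X\to[0,1]$, let $\eta[u]$ be the image of $m(\mathrm dx)\mathbf 1\{v<u(x)\}\,\mathrm dv$ under $(x,v)\mapsto(x,f(x,v))$. This is the part of $\eta$ obtained by using the stack at $x$ up to the height $u(x)$. In particular, $\eta[u]\le\eta[1]=\eta$.

The measure $m(\mathrm dy)\,\mathrm dv\,\tilde q(\mathrm dx\mid y,f(y,v))$ on $X\times(0,1)\times X$ has $x$-marginal $\eta^{\rm in}\le\eta^{\rm out}\ll m$. It can therefore be written as $m(\mathrm dx)R(\mathrm dy,\mathrm dv\mid x)$ with a finite kernel $R$. Likewise, $\gamma=gm$ for a measurable $g\ge0$. Define
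$$O_u(x):=\int_0^{u(x)}q_x(f(x,v))\,\mathrm dv,\qquad I_u(x):=R(\{(y,v):v<u(y)\}\mid x).$$
Then
$$\eta[u]^{\rm out}=O_um,\qquad\eta[u]^{\rm in}=I_um,\qquad g+I_1=O_1.\tag{2}$$
The last identity holds $m$-almost everywhere. We make it hold everywhere by putting $R:=0$ and $g:=O_1$ on the exceptional set.

Let $\lambda(x):=1+\operatorname*{ess\,sup}_{v}q_x(f(x,v))$, which is finite and measurable, and put
$$H_u:=I_u+\lambda u-O_u .$$
The map $u\mapsto H_u$ preserves the pointwise order. The maps $u\mapsto I_u$, $O_u$, $H_u$ are continuous under increasing pointwise limits; for $I_u$ this uses the strict inequality in its definition. Furthermore,
$$0\le H_u,\qquad g+H_u\le g+H_1=\lambda.\tag{3}$$

The next lemma is used for the uniqueness statements.

**Lemma 3.** *Let $f$ be the quantile stack of a reduced flow $\eta$.*

(a) *For measurable $u,u':X\to[0,1]$, the measure $\theta:=\eta[u\vee u']-\eta[u\wedge u']$ satisfies*
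$$\theta\le\eta,\qquad\theta^{\rm out}=|O_u-O_{u'}|\,m,\qquad\theta^{\rm in}\ge|I_u-I_{u'}|\,m.$$
*Consequently, for each $s\in[0,1]$, at most one measure of the form $\eta[u]$ is a flow from $s\gamma$.*

(b) *Let $Y$ be a Borel space, and let $Y'\subseteq Y$ be measurable. Suppose that $\eta$ is the image of $\zeta=m(\mathrm dx)\kappa(\mathrm dy\mid x)$ under a measurable map $(x,y)\mapsto(x,\chi(x,y))$. Suppose also that $\zeta$ is concentrated on a measurable set $G$ such that $\chi(x,y')\le\chi(x,y'')$ whenever $(x,y'),(x,y'')\in G$, $y'\in Y'$, and $y''\notin Y'$. Then the image of the restriction of $\zeta$ to $X\times Y'$ is $\eta[u]$, where $u(x)=\kappa(Y'\mid x)$.*

*Proof.* (a) The three relations follow from (2) and monotonicity. If $\eta[u]$ and $\eta[u']$ are flows from $s\gamma$, then $O_u-O_{u'}=I_u-I_{u'}$ almost everywhere. Hence $\theta^{\rm out}\le\theta^{\rm in}$, and $\theta=0$.

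(b) For $m$-almost every $x$, the probability $\kappa(\cdot\mid x)$ is concentrated on the section $G_x$ and is sent to $\sigma(\cdot\mid x)$ by $\chi(x,\cdot)$. Fix such an $x$ and $a\in[0,1]$. One of the sets $\{y\in Y':\chi(x,y)>a\}$ and $\{y\notin Y':\chi(x,y)\le a\}$ is disjoint from $G_x$. Therefore
$$\kappa(\{y\in Y':\chi(x,y)\le a\}\mid x)=\min\{u(x),\sigma([0,a]\mid x)\}.$$
The right-hand side is the Lebesgue measure of $\{v<u(x):f(x,v)\le a\}$. ∎

### 4.2. Ordered mixtures

We first send the initial mass through the stacks a little at a time, and record which part of $\eta$ is used by each portion.

**Lemma 4.** *For each flow $\eta$ there are a measure $\hat\eta$ on $K\times[0,1]$ and a measurable map $h:X\times[0,1]\to[0,1]$, nondecreasing in its second argument, with the following properties.*

(a) *The projection of $\hat\eta$ on $K$ is $\eta$.*

(b) *For each measurable $E\subseteq[0,1]$ of Lebesgue measure $|E|$, $\hat\eta(\cdot\times E)$ is a flow from $|E|\gamma$.*

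(c) *The measure $\hat\eta$ is concentrated on $\{(x,a,s):h(x,s-)\le a\le h(x,s+)\}$, where $h(x,0-):=0$ and $h(x,1+):=1$.*

*Proof.* Use the quantile stack, and write $u_s=u(\cdot,s)$. Starting from $u^0:=0$, define
$$u^{n+1}_s:=\frac{sg+H_{u^n_s}}{\lambda},\qquad s\in[0,1].$$
By induction and (3), these functions are jointly measurable, take values in $[0,1]$, and are nondecreasing in both $n$ and $s$. Their limit $u$ satisfies $O_{u_s}=sg+I_{u_s}$. For $s>0$, the left limit $u_{s-}$ satisfies the same equation, by continuity under increasing limits. Thus $\eta[u_{s-}]$ is a flow from $s\gamma$.

Put $\hat s(x,v):=\inf\{s\in[0,1]:u(x,s)>v\}$, with $\inf\varnothing:=1$. For $s\in(0,1]$, we have $\{\hat s<s\}=\{(x,v):v<u(x,s-)\}$, so $\hat s$ is measurable. Let $\hat\eta$ be the image of $m(\mathrm dx)\,\mathrm dv$ under
$$(x,v)\mapsto(x,f(x,v),\hat s(x,v)).$$
Part (a) is clear.

Since $\hat\eta(\cdot\times[0,s))=\eta[u_{s-}]$, part (b) holds for $E=[0,s)$, and by (a) it holds for $E=[0,1]$. If $\eta^{\rm out}(\Gamma)<\infty$, both sides of the flow equation at $\Gamma$ are finite measures in $E$. They agree on a generating $\pi$-system, and (b) follows.

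Finally, put $h(x,s):=f(x,u(x,s))$. If $s'<\hat s(x,v)<s''$, then $u(x,s')\le v<u(x,s'')$. Each of these inequalities is preserved, in the weak sense, by $f(x,\cdot)$. This gives (c). ∎

A portion $s$ may still use several actions at a state where $h(x,\cdot)$ jumps. We remove this residual randomization by repeating the construction. The $n$th repetition makes the action in the $n$th sojourn deterministic.

**Theorem 1.** *Every reduced flow $\eta$ is the occupation measure of an ordered mixture $\varphi$. If $\varphi'$ is another such mixture, then $\eta^{\varphi_z}=\eta^{\varphi'_z}$ for $\ell$-almost every $z$.*

*Proof.* For $n=0,1,\dots,\infty$, the *level-$n$ model* has the nonabsorbing states $(x,z^n)\in X\times[0,1]^n$, where $z^n=(z_1,\dots,z_n)$. Its actions and rates are those of $x$, and $z^n$ is unchanged by jumps within $X$. Its source $\gamma^{(n)}$ is the product of $\gamma$ and Lebesgue measure. Projection onto $K$ preserves the inequality $\theta^{\rm out}\le\theta^{\rm in}$. Hence every level-$n$ flow that projects to $\eta$ is reduced.

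*Step 1: construction.* Put $\eta^{(0)}:=\eta$. Apply Lemma 4 to $\eta^{(n)}$ in the level-$n$ model, call the new coordinate $z_{n+1}$, and denote the results by $\eta^{(n+1)}$ and $h_{n+1}$. By Lemma 4(a) and (b), $\eta^{(n+1)}$ is a flow from $\gamma^{(n+1)}$ that projects to $\eta^{(n)}$.

Kolmogorov's extension theorem, applied on pieces of $K$ of finite $\eta$-measure, gives a measure $\Theta$ on $K\times Z$ with these projections. The flow equation holds on cylinder sets. Thus $\Theta$ is a flow from $\gamma^{(\infty)}$, and it is reduced.

Put $L_0:=0$ and $U_0:=1$. Writing $\operatorname{med}$ for the median of three numbers, define on $X\times Z$
$$L_{n+1}:=\operatorname{med}\{L_n,\,h_{n+1}(x,z^n,z_{n+1}-),\,U_n\},\qquad U_{n+1}:=\operatorname{med}\{L_n,\,h_{n+1}(x,z^n,z_{n+1}+),\,U_n\}.$$
The intervals $[L_n,U_n]$ are nested and depend only on $(x,z^n)$. By Lemma 4(c), $\Theta$ is concentrated on $\{L\le a\le U\}$, where $L:=\sup_nL_n$ and $U:=\inf_nU_n$. The monotonicity of the functions $h_n$ has two consequences.

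(P1) If $z<z'$ first differ in coordinate $n$, then $U_n(x,z)\le L_n(x,z')$. Hence $L(x,\cdot)$ is nondecreasing on $Z$.

(P2) For fixed $(x,z^n)$, we have $L_{n+1}=U_{n+1}$ for all but countably many $z_{n+1}$.

Let $\varphi(x,z):=L(x,z)$ if $L(x,z)\in A(x)$, and let $\varphi(x,z):=\varphi^0(x)$ otherwise.

*Step 2: identification.* Put
$$D:=\{(x,z):L=U,\ L\in A(x),\ q_x(L)>0\}.$$
On $\{L=U\}$ the measure $\Theta$ uses only the action $L$. It charges neither inadmissible actions nor actions of rate zero, so $\Theta^{\rm out}(\{L=U\}\setminus D)=0$.

On $X\times Z$, define
$$Q(\mathrm dy,\mathrm dz'\mid x,z):=\frac{\tilde q(\mathrm dy\mid x,\varphi(x,z))}{q_x(\varphi(x,z))}\,\delta_z(\mathrm dz'),$$
with $Q:=0$ where the denominator vanishes. Then
$$\Theta^{\rm out}=\gamma^{(\infty)}+\Theta^{\rm in}\ge\gamma^{(\infty)}+(\mathbf 1_D\Theta^{\rm out})Q.\tag{4}$$
Let $\alpha_k:=\gamma^{(\infty)}Q^k$, so that $\alpha_k(\mathrm dx,\mathrm dz)=\mathrm P^{\varphi_z}(X_k\in\mathrm dx)\ell(\mathrm dz)$. We prove by induction that

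(i) $\sum_{j\le k}\alpha_j\le\Theta^{\rm out}$;

(ii) $\alpha_k$ is the product of a measure in $(x,z^k)$ and Lebesgue measure in the remaining coordinates.

Both hold for $k=0$. Assume that they hold up to $k$, and let $j\le k$. By (ii), (P2), and Fubini's theorem, $\alpha_j$ is concentrated on $\{L_{j+1}=U_{j+1}\}\subseteq\{L=U\}$. By (i), it is therefore concentrated on $D$. Now (4) gives (i) for $k+1$. On $\{L_{k+1}=U_{k+1}\}$, the action $\varphi(x,z)$ depends only on $(x,z^{k+1})$. This gives (ii) for $\alpha_{k+1}=\alpha_kQ$.

Thus $\alpha:=\sum_k\alpha_k\le\Theta^{\rm out}$, and $\alpha$ is concentrated on $D$. Computing the mean sojourn times, we obtain
$$\Theta'(\mathrm dx,\mathrm da,\mathrm dz):=\eta^{\varphi_z}(\mathrm dx,\mathrm da)\ell(\mathrm dz)=\frac{\alpha(\mathrm dx,\mathrm dz)}{q_x(\varphi(x,z))}\,\delta_{\varphi(x,z)}(\mathrm da)\le\Theta .$$
Since $\alpha=\gamma^{(\infty)}+\alpha Q$, the measure $\Theta'$ is a flow from $\gamma^{(\infty)}$. As $\Theta$ is reduced, $\Theta'=\Theta$. Projecting onto $K$ gives $\eta=\int\eta^{\varphi_z}\ell(\mathrm dz)$. By (P1), the mixture is ordered, with $G=D$.

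*Step 3: uniqueness.* Let $\varphi$ now be any ordered mixture with occupation measure $\eta$. Let $\Theta_n$ be the level-$n$ projection of $\eta^{\varphi_z}(\mathrm dx,\mathrm da)\ell(\mathrm dz)$. Some strictly positive function on $X$ is $\eta_X$-integrable, so almost every $\varphi_z$ is transient. By Lemma 1(a), $\Theta_n$ is a flow from $\gamma^{(n)}$, and it is reduced.

For the same reason, $\Theta_{n+1}(\cdot\times[0,s])$ is a level-$n$ flow from $s\gamma^{(n)}$. Apply Lemma 3(b) in the level-$n$ model, with $y=(z_{n+1},z_{n+2},\dots)$ and $Y'=\{z_{n+1}\le s\}$. It shows that this flow has the form $\Theta_n[u]$. By Lemma 3(a), it is determined by $\Theta_n$ and $s$.

Hence $\Theta_0=\eta$ determines every $\Theta_n$. It therefore determines the measure on $K\times Z$, and so $\eta^{\varphi_z}$ for almost every $z$. ∎

### 4.3. Ordered deterministic Markov policies

We now release all the initial mass at once and let the stacks be consumed in real time.

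**Lemma 5.** *Let $f$ be any stack of a flow $\eta$. There are a measurable map $u:X\times[0,\infty)\to[0,1]$, nondecreasing in $t$, and a deterministic Markov policy $\psi$ such that*
$$\psi(x,t)=f(x,u(x,t))\quad\zeta^\psi\text{-almost everywhere},\qquad\eta^\psi\le\eta[u_\infty],$$
*where $u_\infty:=\lim_{t\to\infty}u(\cdot,t)$. If $\eta^{\rm out}(X)<\infty$, then $\eta^\psi=\eta[u_\infty]$.*

*Proof.* Write $u_t=u(\cdot,t)$. Starting from $u^0:=0$, define
$$u^{n+1}(x,t):=\int_0^t\mathrm e^{-\lambda(x)r}\big(g+H_{u^n_{t-r}}\big)(x)\,\mathrm dr .$$
By induction and (3), these functions are jointly measurable, take values in $[0,1]$, and are nondecreasing in both $n$ and $t$. Their limit satisfies $u_t=\int_0^t\mathrm e^{-\lambda(t-r)}(g+H_{u_r})\,\mathrm dr$. Hence $u(x,\cdot)$ is absolutely continuous and
$$u(x,t)=\int_0^tp(x,r)\,\mathrm dr,\qquad p(x,t):=(g+I_{u_t}-O_{u_t})(x).\tag{5}$$
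For each $x$, we have $p(x,t)\ge0$ for almost every $t$.

Let $\psi(x,t):=f(x,u(x,t))$ if this action is in $A(x)$, and let $\psi(x,t):=\varphi^0(x)$ otherwise. Put $\zeta(\mathrm dx,\mathrm dt):=m(\mathrm dx)p(x,t)\,\mathrm dt$. The change of variables $v=u(x,r)$ shows that the second case occurs only on a $\zeta$-null set. It also gives, for measurable $k\ge0$,
$$\int_0^tk(\psi(x,r))\,p(x,r)\,\mathrm dr=\int_0^{u(x,t)}k(f(x,v))\,\mathrm dv.\tag{6}$$
Thus $(x,r)\mapsto(x,\psi(x,r))$ sends the restriction of $\zeta$ to $X\times[0,t)$ to $\eta[u_t]$, and it sends $\zeta$ to $\eta[u_\infty]$. It remains to compare $\zeta$ with $\zeta^\psi$.

Put $\beta(x,t):=q_x(\psi(x,t))\le\bar q_x$. The function $t\mapsto(g+I_{u_t})(x)$ is bounded, nondecreasing, and left continuous. So there is a kernel $\alpha(\mathrm dr\mid x)$ on $[0,\infty)$ with $\alpha([0,t)\mid x)=(g+I_{u_t})(x)$ for $t>0$. By (5) and (6),
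$$p(x,t)=\alpha([0,t)\mid x)-\int_0^t\beta(x,r)p(x,r)\,\mathrm dr,\qquad t>0.$$
This linear Volterra equation has the unique locally bounded solution
$$p(x,t)=\int_{[0,t)}\exp\Big(-\int_r^t\beta(x,r')\,\mathrm dr'\Big)\alpha(\mathrm dr\mid x).\tag{7}$$

Let $\alpha(\mathrm dx,\mathrm dr):=m(\mathrm dx)\alpha(\mathrm dr\mid x)$, and define on $X\times[0,\infty)$ the kernels
$$W(\mathrm dy,\mathrm dt\mid x,r):=\delta_x(\mathrm dy)\mathbf 1\{t>r\}\,\mathrm e^{-\int_r^t\beta(x,r')\,\mathrm dr'}\,\mathrm dt,\qquad Q(\mathrm dy,\mathrm dt\mid x,r):=\tilde q(\mathrm dy\mid x,\psi(x,r))\,\delta_r(\mathrm dt).$$
Equation (7) says that $\zeta=\alpha W$. By (2) and (6),
$$\alpha(\Gamma\times[0,t))=\gamma(\Gamma)+\eta[u_t]^{\rm in}(\Gamma)=\gamma(\Gamma)+(\zeta Q)(\Gamma\times[0,t)).$$
Therefore $\alpha=\gamma\otimes\delta_0+\alpha WQ$.

Now $WQ$ is the substochastic transition kernel of the chain $(X_n,T_n)$ on $X\times[0,\infty)$ under $\psi$. Consequently,
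$$\alpha\ge\alpha^\psi:=\sum_{n\ge0}(\gamma\otimes\delta_0)(WQ)^n,\qquad\zeta^\psi=\alpha^\psi W\le\zeta .$$
This proves the first two assertions.

If $\eta^{\rm out}(X)<\infty$, then $\alpha$ is finite by (2). So $\mu:=\alpha-\alpha^\psi$ is a finite measure with $\mu=\mu WQ$. Since $WQ$ strictly increases the time coordinate, $\mu\ne0$ would give $\int\mathrm e^{-t}\,\mathrm d(\mu WQ)<\int\mathrm e^{-t}\,\mathrm d\mu$. Hence $\mu=0$ and $\zeta^\psi=\zeta$. ∎

**Theorem 2.** *Every reduced flow $\eta$ is the occupation measure of an ordered deterministic Markov policy $\psi$. If $\psi'$ is another such policy, then $\zeta^\psi=\zeta^{\psi'}$, and $\psi=\psi'$ almost everywhere for this measure.*

*Proof.* Apply Lemma 5 to the quantile stack. The resulting policy is ordered, and $\eta^\psi\le\eta$. By Lemma 1(a), $\eta^\psi$ is a flow. As $\eta$ is reduced, $\eta^\psi=\eta$.

For uniqueness, let $\psi$ be any ordered deterministic Markov policy with $\eta^\psi=\eta$. Write $\zeta^\psi=m(\mathrm dx)\kappa(\mathrm dt\mid x)$ and $u(x,t):=\kappa([0,t]\mid x)$. Lemma 3(b) gives $\eta^\psi_t=\eta[u_t]$. By (1) and (2),
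$$\mathrm P^\psi(\xi_t\in\mathrm dx)=(g+I_{u_t}-O_{u_t})(x)\,m(\mathrm dx).$$
Integrating in time and using right continuity, we see that, for $m$-almost every $x$, $u$ satisfies (5) for all $t$. The same holds for the function $u'$ associated with $\psi'$.

The difference $O_{u_r}-O_{u'_r}$ is zero or has the sign of $u_r-u'_r$. The chain rule for the absolute value therefore gives, $m$-almost everywhere,
$$0\le|u_t-u'_t|\le\int_0^t\big(|I_{u_r}-I_{u'_r}|-|O_{u_r}-O_{u'_r}|\big)\,\mathrm dr .$$
For $t>0$, put
$$\theta:=\frac1t\int_0^t\big(\eta[u_r\vee u'_r]-\eta[u_r\wedge u'_r]\big)\,\mathrm dr .$$
By Lemma 3(a) and the preceding inequality, $\theta\le\eta$ and $\theta^{\rm out}\le\theta^{\rm in}$. Hence $\theta=0$.

It follows that $\eta^\psi_r=\eta^{\psi'}_r$ for almost every $r$, and then for every $r$ by monotone convergence. So the measures $\zeta^\psi(\mathrm dx,\mathrm dt)\delta_{\psi(x,t)}(\mathrm da)$ and $\zeta^{\psi'}(\mathrm dx,\mathrm dt)\delta_{\psi'(x,t)}(\mathrm da)$ coincide. ∎

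**Remark 1.** If $A(x)$ is closed in $[0,1]$, then the quantile stack at $x$ takes all its values in $A(x)$. The policy constructed above is then nondecreasing at $x$ with no exceptional set. If $A(x)$ is finite, the policy changes its action at $x$ at most $|A(x)|-1$ times, at dates fixed in advance.

We can now state the main result in terms of policies.

**Theorem 3.** *Let $\pi$ be a transient policy.*

(a) *Under Condition 1, $\eta^\pi$ is the occupation measure of an ordered mixture and of an ordered deterministic Markov policy. Both are unique in the sense of Theorems 1 and 2.*

(b) *Without Condition 1, there are an ordered mixture and an ordered deterministic Markov policy with a common occupation measure $\eta\le\eta^\pi$.*

(c) *Without Condition 1, if the mean number of jumps under $\pi$ is finite, then $\eta^\psi=\eta^\pi$ for some deterministic Markov policy $\psi$, not necessarily ordered.*

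*Proof.* Parts (a) and (b) follow from Lemma 1(a), Lemma 2, and Theorems 1 and 2.

(c) Put $\eta:=\eta^\pi$, so that $\eta^{\rm out}(X)<\infty$. Form a stack by placing a rescaled copy of the quantile stack on each interval $[1-2^{-i},1-2^{-i-1})$, $i\ge0$. Lemma 5 gives a policy $\psi$ with $\eta^\psi=\eta[u_\infty]$.

Let $B:=\{u_\infty<1\}$ and $\rho:=\eta-\eta^\psi$. At each $x\in B$, the unused part of the stack contains a complete copy of the quantile stack. So $\rho$ has the same null sets as the restriction of $\eta$ to $B\times A$.

Both $\eta$ and $\eta^\psi$ are flows, so $\rho^{\rm out}=\rho^{\rm in}$, and these measures are finite. It follows that
$$e(\rho)=\rho^{\rm out}(X)-\rho^{\rm in}(X)=0,\qquad\rho^{\rm in}(X\setminus B)=\rho^{\rm out}(X\setminus B)=0.$$
Hence $\tilde q(S\setminus B\mid x,a)=0$ for $\eta$-almost every $(x,a)\in B\times A$. This means that $\int_{B\times A}\tilde q(B\mid x,a)\,\mathrm d\eta=\eta^{\rm out}(B)$. Cancelling this finite quantity in the flow equation at $B$ leaves
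$$\gamma(B)+\int_{(X\setminus B)\times A}\tilde q(B\mid x,a)\,\mathrm d\eta=0.$$
By Lemma 1(b), $m(B)=0$. Thus $\rho=0$. ∎

## 5. Optimality of ordered policies for constrained CTMDPs

Let $\mathcal J$ be an arbitrary index set not containing $0$. Let $c_0$ and $c_j$, $j\in\mathcal J$, be measurable cost rates on $K$, and let $d_j\in\mathbb R$. Put $V(\pi,c):=\int_Kc\,\mathrm d\eta^\pi$ whenever the integral is defined, and use the same formula for mixtures. Among the policies whose costs are defined, consider the problem
$$V(\pi,c_0)\to\min\qquad\text{subject to}\qquad V(\pi,c_j)\le d_j,\quad j\in\mathcal J.\tag{8}$$

The following condition is used only to ensure that an optimal policy exists. It consists of Conditions 1, 2(a), 3(c), and 5 of [10], with the bound on each cost allowed to depend on its index.

**Condition 2.** *The space $S$ is Polish, and there are continuous functions $w,w'\ge1$ on $X$ and constants $\varepsilon,M>0$ such that*

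(a) *$\int_Xw(y)q(\mathrm dy\mid x,a)\le-\varepsilon w(x)$ on $K$, $\int_Xw\,\mathrm d\gamma<\infty$, and $\bar q_x\le M\min\{w(x),w'(x)\}$ on $X$;*

(b) *there are compact sets $K_n\uparrow K$ with $\inf_{K\setminus K_n}w/w'\to\infty$;*

(c) *$\int_Xk(y)q(\mathrm dy\mid x,a)$ is continuous on $K$ for each bounded continuous $k$ on $X$;*

(d) *each cost rate $c$ in (8) is lower semicontinuous on $K$ and satisfies $\sup_K|c|/w'<\infty$.*

**Theorem 4.** (a) *Under Condition 1, for each transient policy there are an ordered mixture and an ordered deterministic Markov policy with the same value for every cost rate for which that value is defined.*

(b) *Suppose that Condition 1 holds, $\mathcal J=\{1,\dots,N\}$, $\pi$ is transient, and $c_0,\dots,c_N$ are $\eta^\pi$-integrable. Then there are deterministic stationary policies satisfying*
$$\varphi_0(x)\le\varphi_1(x)\le\dots\le\varphi_N(x)\qquad\text{for all }x\in X,$$
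*weights $b_l\ge0$ with sum one, and a stationary policy $\sigma$ such that*
$$\eta^\sigma=\sum_{l=0}^Nb_l\eta^{\varphi_l},\qquad V(\sigma,c_0)\le V(\pi,c_0),\qquad V(\sigma,c_j)=V(\pi,c_j),\quad j\in\mathcal J.$$

(c) *Suppose that Condition 2 holds and problem (8) is feasible. Then, for any $\mathcal J$, the problem has an optimal ordered mixture and an optimal ordered deterministic Markov policy. If $|\mathcal J|=N$, it has an optimal policy of the form in (b).*

*Proof.* Part (a) follows from Theorem 3(a).

(b) Let $\varphi$ be the ordered mixture for $\eta^\pi$, with the associated set $G$. There is a set $Z_0$ of full measure such that, for $z\in Z_0$, the policy $\varphi_z$ is transient, the costs are $\eta^{\varphi_z}$-integrable, and $\eta_X^{\varphi_z}$ is concentrated on $G^z:=\{x:(x,z)\in G\}$. The vector $v(z):=(V(\varphi_z,c_j))_{j=0}^N$ is integrable, with mean $(V(\pi,c_j))_{j=0}^N$.

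This mean belongs to the convex hull of $v(Z_0)$. Indeed, otherwise that convex hull lies on one side of a hyperplane through the mean. Then $v$ lies in the hyperplane almost surely, and induction on the dimension gives a contradiction.

The mean is thus a convex combination of finitely many vectors $v(z)$ with $z\in Z_0$. Over all probability weights on these vectors that keep coordinates $1,\dots,N$ fixed, minimize coordinate $0$. The feasible weights form a nonempty polytope defined by nonnegativity and $N+1$ equations. An optimal vertex has at most $N+1$ positive entries. Allowing repetitions, we obtain points $z_{(0)}\le\dots\le z_{(N)}$ of $Z_0$ and weights $b_l$ that give the required costs.

To order the policies everywhere, let $\Lambda(x):=\{l:x\in G^{z_{(l)}}\}$. If $\Lambda(x)$ is empty, put $\varphi_l(x):=\varphi^0(x)$ for all $l$. Otherwise put $\varphi_l(x):=\varphi(x,z_{(l')})$. Here $l'$ is the largest element of $\Lambda(x)$ not exceeding $l$, or the smallest element of $\Lambda(x)$ if there is none.

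These policies are measurable and pointwise ordered. Under $\varphi_{z_{(l)}}$ the process almost surely never visits $X\setminus G^{z_{(l)}}$, and $\varphi_l=\varphi_{z_{(l)}}$ on $G^{z_{(l)}}$. So the two policies have the same occupation measure.

Finally, $\sum_lb_l\eta^{\varphi_l}$ is a reduced flow by Lemma 2(b). By Lemma 1(c) and (a), it is the occupation measure of its kernel $\sigma$.

(c) We use two results of [10] that hold under Condition 2(a)–(c). By [10, Lemma 1], no policy explodes, and $\mathrm E^\pi[w(\xi_t);\,\xi_t\in X]\le\mathrm e^{-\varepsilon t}\int w\,\mathrm d\gamma$. Hence every policy is transient and Condition 1 holds. By [10, Theorem 3(a)], the set of all occupation measures is compact in the weakest topology making $\eta\mapsto\int k\,\mathrm d\eta$ continuous for every continuous $k$ with $\sup_K|k|/w'<\infty$.

For each cost rate $c$, the function $c/w'$ is an increasing limit of bounded continuous functions. So $\eta\mapsto\int c\,\mathrm d\eta$ is finite and lower semicontinuous. The feasible occupation measures form an intersection of closed sets, and hence a nonempty compact set. The objective attains its minimum there. Now apply (a) and (b). ∎

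Theorem 5 of [10] is contained in Theorem 4(c). Its further hypotheses, namely Conditions 3(a), 3(b), and 4 of [10] and the continuity of the costs, are not needed.

**Remark 2.** A discrete-time Borel model with transition probability $p$ has the same stationary occupation measures and absorption probabilities as the CTMDP with rates $q(\cdot\mid x,a)=p(\cdot\mid x,a)-\delta_x$. The mixture statements in Theorems 3(a) and 4(b) therefore also hold for transient stationary policies in discrete time, provided that all stationary policies are absorbed with probability one. The uniform absorption and bounded rewards assumed in [4] are not required, although [4] allows more general measurable state spaces.

## 6. Examples

In each example $\Delta$ is a single point, and the process starts at a state $o$.

**Example 1.** (*Countable mixtures and real-indexed chains are not sufficient.*) Let $X=\{o\}\cup[0,1]$, with $o$ isolated, and let $A=[0,1]$. At $o$, the action $a$ causes a jump to the state $a$ at rate one. Each $x\in[0,1]$ is absorbed at rate one under every action.

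The uniformly randomized policy has an occupation measure $\eta^*$ equal to $\mathrm da$ at $o$ and to $\mathrm dx\,\mathrm da$ on $[0,1]^2$. Impose the constraints $\pm V(\pi,c)\le\pm\int c\,\mathrm d\eta^*$ for all $c$ in a countable dense set of continuous functions on $K$. Then $\eta^*$ is the only feasible occupation measure. With $c_0=0$, Condition 2 holds for $w'=1$, $w(o)=2$, and $w=1$ elsewhere.

The occupation measure of a deterministic stationary policy has two atoms and no other mass. So no countable mixture is feasible. The ordered mixture and the ordered Markov policy are
$$\varphi_z(o)=z_1,\quad\varphi_z(x)=z_2;\qquad\psi(o,t)=1-\mathrm e^{-t},\quad\psi(x,t)=\Big(1-\frac{\mathrm e^{-t}}{1-x}\Big)^+,\quad 0\le x<1 .$$

A nondecreasing family $(\varphi_s)$ with a real random index $s$ cannot produce $\eta^*$. The monotone function $s\mapsto\varphi_s(o)$ would have an atomless law, and so would determine $s$ almost surely. The second action would then be a function of the second state, which it is not under $\eta^*$.

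**Example 2.** (*Condition 1 cannot be dropped from Theorem 3(a).*) Let $X=\{o\}$ and $A=\{0,1\}$. Action $0$ causes absorption at rate one, and action $1$ has rate zero. The stationary policy with equal weights spends mean time $1$ on each action.

Under a mixture of deterministic stationary policies, the mean time spent on action $1$ is zero or infinite. The same holds under an ordered Markov policy. In agreement with Theorem 3(c), the occupation measure is reproduced by using action $1$ on $[0,1)$ and action $0$ afterwards.

**Example 3.** (*There is no finite-horizon analogue of Theorem 2.*) Let $X=\{o,1,2,\dots\}$ and $A=\{0,1\}$. The state $o$ is left at rate one: for $\Delta$ under action $0$, and for the state $n$ with probability $2^{-n}$ under action $1$. The state $n$ is absorbed at rate $n$ under both actions. Every policy has mean absorption time at most $2$.

If a policy gives weight $\chi(t)$ to action $1$ at time $t$ before the first jump, then
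$$\mathrm P^\pi(\xi_T=n)=2^{-n}\mathrm e^{-nT}\int_0^T\chi(t)\,\mathrm e^{(n-1)t}\,\mathrm dt,\qquad n\ge1 .$$
By the Weierstrass approximation theorem, these probabilities determine $\chi$ almost everywhere on $[0,T]$. By (1), they are in turn determined by $\eta_T^\pi$. So, for any $T>0$, no deterministic policy, even a history-dependent one, has the same measure $\eta_T^\pi$ as the stationary policy with equal weights.

## 7. Conclusion

When all stationary policies are absorbed with probability one, every occupation measure with a $\sigma$-finite state marginal has two essentially unique representations for each ordering of the actions: by a chain of deterministic stationary policies, and by one deterministic Markov policy monotone in time. Both preserve all total costs, so they apply to any number of constraints. The $(N+1)$-mixture theorem of [10] follows as a finite-dimensional consequence, with ordered components.

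The representations depend on the initial distribution, and we make no claim about occupation measures whose state marginal is not $\sigma$-finite.
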